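\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\T}{{\mathbb{T}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\nnzc}{nnzc}
\DeclareMathOperator{\range}{range}

\begin{document}
\title{\bf\Large Sharp order of the box constraints in robust principal component analysis under matrix factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the rank and $\ell_0$ regularized model of robust principal component analysis, the rank of an $m\times n$ matrix can be replaced by the number of nonzero columns of its two factors. Suppose that some global minimizer has a low-rank part with entries bounded by $a$. Li, Bian and Toh showed that restricting the entries of the factors to $[-\tau,\tau]$ preserves the optimal value and all such minimizers when $\tau^2\geq a\sqrt{mn}$. We determine how far this radius can be reduced. If these minimizers have rank at least $k$, the worst-case threshold for $\tau^2$ is
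\[
a\,\min\Big\{1,\sqrt{\log(em/k)\log(en/k)/k}\Big\},
\]
up to absolute constants, for all $1\leq k\leq\min\{m,n\}$. Below this order, the equivalence fails for a fully observed squared loss with suitable regularization parameters. The example is a bounded matrix of rank $k$ whose entrywise distance to the matrices of smaller rank has the same order, which is the largest possible. It combines mutually unbiased bases with the recursion that defines Hanner polytopes.
\end{abstract}

\section{Introduction}
Robust principal component analysis (RPCA) separates a data matrix into a low-rank part $Z$ and a sparse part $S$. Li, Bian and Toh \cite{LBT26} study it through the problem
\begin{equation}\label{L}\tag{L}
\min_{(Z,S)\in\R^{m\times n}\times\mathcal{B}^S:\,\rank(Z)\leq d}~F_0(Z,S):=f(Z,S)+2\lambda\rank(Z)+\beta\|S\|_0.
\end{equation}
Here $f$ is a nonnegative loss, $\lambda,\beta\geq0$, $\mathcal{B}^S$ is a box containing the origin, and $\|S\|_0$ counts nonzero entries. Pixel values and ratings have a known range. We therefore fix $a>0$, set $\mathcal{B}^Z:=[-a,a]^{m\times n}$, and also consider
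\begin{equation}\label{LB}\tag{LB}
\min_{(Z,S)\in\mathcal{B}^Z\times\mathcal{B}^S:\,\rank(Z)\leq d}~F_0(Z,S).
\end{equation}
For computation, $Z$ is written as $XY^\T$, the rank is expressed through the number $\nnzc(\cdot)$ of nonzero columns, and the factors are restricted to balls or boxes. The box version, which is the faster one in \cite[Table 1]{LBT26}, reads
\begin{equation}\label{FB}\tag{FB}
\min_{X\in[-\tau,\tau]^{m\times d},\,Y\in[-\tau,\tau]^{n\times d},\,S\in\mathcal{B}^S}F(X,Y,S):=f(XY^\T,S)+\lambda\big(\nnzc(X)+\nnzc(Y)\big)+\beta\|S\|_0.
\end{equation}
Write $V$ for optimal values and $\mathcal{G}$ for sets of global minimizers. By \cite[Proposition 2 and Remark 6]{LBT26}, which build on \cite{LBT23}, if $(\mathcal{B}^Z\times\mathcal{B}^S)\cap\mathcal{G}_{\rm(L)}\neq\emptyset$ and $\tau^2\geq a\sqrt{mn}$, then
\begin{equation}\label{equiv}
V_{\rm(LB)}=V_{\rm(FB)}=V_{\rm(L)}\quad\text{and}\quad
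\mathcal{G}_{\rm(LB)}\subseteq\{(XY^\T,S):(X,Y,S)\in\mathcal{G}_{\rm(FB)}\}\subseteq\mathcal{G}_{\rm(L)}.
\end{equation}
The relaxation parameters and step size bounds in \cite{LBT26} are governed by Lipschitz constants on the feasible set, and they deteriorate as $\tau$ grows. This leads us to ask for the smallest box that guarantees \eqref{equiv}.
\medskip

Problem \eqref{FB} charges for every column. When $\lambda>0$, a minimizer of rank $k$ therefore keeps its objective value only if it can be factored inside the box with \emph{exactly} $k$ columns. Let $\|\cdot\|_\infty$ denote the largest absolute entry. For $Z\in\R^{m\times n}$ of rank $k\geq1$, define
\begin{align*}
b(Z)&:=\inf\{\|X\|_\infty\|Y\|_\infty:X\in\R^{m\times k},\,Y\in\R^{n\times k},\,XY^\T=Z\},\\
\delta(Z)&:=\inf\{\|Z-R\|_\infty:\rank(R)<k\}.
\end{align*}
Deleting one column from each factor shows that $\delta(Z)\leq b(Z)$. We prove that, over all $Z$ of rank $k$ with $\|Z\|_\infty\leq1$, the suprema of both quantities have the order
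\begin{equation}\label{Phi}
\Phi(m,n,k):=\min\Big\{1,\sqrt{\ell_m\ell_n/k}\Big\},\qquad \ell_m:=\log(em/k),\quad\ell_n:=\log(en/k).
\end{equation}
\medskip

Some upper estimates for such matrices are classical. Auerbach's lemma gives $b(Z)\leq1$. John's theorem gives factors whose rows have Euclidean norm at most $k^{1/4}$ \cite{LMSS}, and a random rotation then gives $b(Z)=O(\sqrt{\log(em)\log(en)/k})$. These estimates have the order \eqref{Phi} when $\min\{m,n\}\geq k^{1+\varepsilon}$ for a fixed $\varepsilon>0$. They lose a factor $\log k$ when $m$ and $n$ are proportional to $k$. Upper bounds on entrywise distances to low-rank matrices are studied in \cite{Bud}.
\medskip

The main question is the lower bound. Hadamard matrices give the order $k^{-1/2}$, and results on random sign polytopes \cite{LPRT} give one of the two logarithms in \eqref{Phi}. The closest work is that of Milo \cite{Milo}, who used Hanner polytopes to show that the Figiel--Lindenstrauss--Milman inequality \cite{FLM} is tight. His polytopes yield matrices with $\delta(Z)=1$, and so concern the range where $\ell_m\ell_n$ is at least of order $k$. We know of no earlier example with both logarithms throughout the remaining range. For $m=n=k^2$, the bound with one logarithm is $\sqrt{\log k/k}$ and the true order is $\log k/\sqrt{k}$. For $\log m$ and $\log n$ of order $k^{1/3}$, the two orders are $k^{-1/3}$ and $k^{-1/6}$.
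\medskip

Our contributions are the following. They hold for all $1\leq k\leq\min\{m,n\}$, with absolute constants $c,C>0$.
\begin{itemize}
\item[(i)] Construct a matrix $Z$ of rank $k$ with $\|Z\|_\infty\leq1$ and $\delta(Z)\geq c\,\Phi(m,n,k)$ (Theorem \ref{lower}).
\item[(ii)] Prove that $b(Z)\leq C\,\Phi(m,n,k)\|Z\|_\infty$ for every $Z$ of rank $k$ (Theorem \ref{upper}). Thus the construction is optimal in every range, including that of proportional dimensions.
\item[(iii)] Show that $a\,\Phi(m,n,k)$ is the order of the worst-case threshold on $\tau^2$ for \eqref{equiv}, among problems in which \eqref{L} and \eqref{LB} share a global minimizer and the global minimizers of \eqref{LB} have rank at least $k$. Without the rank assumption, the threshold is exactly $a$ (Theorem \ref{model}).
\end{itemize}

Section \ref{sec2} contains the construction, and Section \ref{sec3} the matching factorization. Section \ref{sec4} applies both to the RPCA models and gives a geometric consequence. Section \ref{sec5} concludes.
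\medskip

\textbf{Notations:} Let $[n]:=\{1,\ldots,n\}$. Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, while numbered constants are fixed. For a matrix $W$, $W_l$ is its $l$-th column and $W_{\mathbb{I}}$ is the submatrix of the columns indexed by $\mathbb{I}$. Its spectral and Frobenius norms are $\|W\|_2$ and $\|W\|_F$, and $\|W\|_{2,\infty}$ is the largest Euclidean norm of a row.

\section{Bounded matrices far from all matrices of smaller rank}\label{sec2}
In this section, we prove the lower bound. We reduce it to an inequality for two factors, obtain that inequality on a single block of coordinates, and then combine the blocks.

We use the following lemma of Krein, Krasnosel'skii and Milman \cite[Chapter IV, Lemma 2.3]{Kato}. If $E$ and $E'$ are subspaces of a finite-dimensional normed space and $\dim E>\dim E'$, then some $w\in E$ satisfies $\|w\|=\operatorname{dist}(w,E')=1$.

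\begin{proposition}\label{crit}
Let $X\in\R^{m\times k}$, $Y\in\R^{n\times k}$ and $\gamma>0$ satisfy
\begin{equation}\label{norming}
\|Xt\|_\infty\|Yu\|_\infty\geq\gamma\ip{t}{u},\quad\forall t,u\in\R^k.
\end{equation}
Then $Z=XY^\T$ has rank $k$ and $\delta(Z)\geq\gamma$.
\end{proposition}
\begin{proof}
Taking $t=u$ shows that $X$ and $Y$ are injective, so $\rank(Z)=k$. Let $\rank(R)<k$. The lemma above gives $t$ such that $\|Xt\|_\infty=1$ and $\|Xt-Rv\|_\infty\geq1$ for all $v\in\R^n$. By \eqref{norming}, the functional $Yu\mapsto\ip{t}{u}$ has norm at most $1/\gamma$ on $(\range(Y),\|\cdot\|_\infty)$. Its Hahn--Banach extension is a vector $v$ with $Y^\T v=t$ and $\|v\|_1\leq1/\gamma$. Hence
\[
1\leq\|Xt-Rv\|_\infty=\|(Z-R)v\|_\infty\leq\|Z-R\|_\infty/\gamma.\qedhere
\]
\end{proof}

\subsection{A single block}
We need two sets of vectors that are nearly orthogonal to each other, although each of them is spread over all directions.

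\begin{definition}
A random vector $\xi$ in $\R^D$ is called regular if it is symmetric, takes finitely many values, and satisfies $\E\ip{\xi}{t}^2=\|t\|_2^2$ and $\E\ip{\xi}{t}^4\leq12\|t\|_2^4$ for all $t\in\R^D$.
\end{definition}

Expanding the second and fourth powers shows that a concatenation of independent regular vectors is regular. In particular, a vector of independent uniform signs is regular. For a regular $\xi$, the Paley--Zygmund inequality and symmetry give
\begin{equation}\label{PZ}
\Pb\big(\ip{\xi}{t}\geq\|t\|_2/2\big)\geq\frac12\cdot\frac{(3/4)^2}{12}>e^{-4},\quad\forall t\in\R^D.
\end{equation}

The next proposition splits the standard mutually unbiased bases \cite{WF} into two groups. The fourth moment computation is the one behind their design property \cite{KR}.

\begin{proposition}\label{pair}
For every $D\geq1$, there are regular vectors $\xi$ and $\zeta$ in $\R^D$ such that $|\ip{x}{y}|\leq5\sqrt{D}$ for every value $x$ of $\xi$ and every value $y$ of $\zeta$.
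\end{proposition}
\begin{proof}
First, let $D=2N$ with $N$ an odd prime. Identify $\R^D$ with $\mathbb{C}^N$, with inner product $\operatorname{Re}\sum_sx_s\bar{y}_s$, and put $\omega:=e^{2\pi\mathrm{i}/N}$. Partition the field $\mathbb{F}_N$ into sets $\Gamma_1$ and $\Gamma_2$, each of size at least $N/3$. Define
\[
\xi:=\sqrt2\,\mathrm{i}^h\big(\omega^{\alpha s^2+\nu s}\big)_{s\in\mathbb{F}_N},
\]
where $h\in\{0,1,2,3\}$, $\alpha\in\Gamma_1$ and $\nu\in\mathbb{F}_N$ are independent and uniform. Define $\zeta$ in the same way with $\Gamma_2$. A quadratic Gauss sum with nonzero leading coefficient has modulus $\sqrt N$. Since $\Gamma_1\cap\Gamma_2=\emptyset$, we obtain $|\ip{x}{y}|\leq2\sqrt{N}$.

Fix $t$ and put $z:=\sum_s\omega^{\alpha s^2+\nu s}\bar t_s$. Averaging over $\nu$ gives $\E|z|^2=\|t\|_2^2$. In $\mathbb{F}_N$, the equations $s_1+s_2=s_3+s_4$ and $s_1^2+s_2^2=s_3^2+s_4^2$ force $\{s_1,s_2\}=\{s_3,s_4\}$. Thus the mean of $|z|^4$ over all $(\alpha,\nu)\in\mathbb{F}_N^2$ is at most $2\|t\|_2^4$, and its mean over $\Gamma_1\times\mathbb{F}_N$ is at most $6\|t\|_2^4$. For fixed $z$, the mean of $\ip{\xi}{t}^2$ over $h$ is $|z|^2$, and that of $\ip{\xi}{t}^4$ is at most $2|z|^4$. Hence $\xi$ is regular, and so is $\zeta$.

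For general $D$, we use induction. If $D\leq5$, take sign vectors. If $D\geq6$, Bertrand's postulate gives an odd prime $N\in(D/4,D/2]$. Concatenate the pair above with an independent pair in dimension $D-2N<D/2$, omitted if this dimension is zero. The inner products are bounded by $2\sqrt{D/2}+5\sqrt{D/2}<5\sqrt{D}$.
\end{proof}

Taking all values of a concatenation as rows would produce too many rows. We thin them out by the $\varepsilon$-net theorem of Haussler and Welzl, in the following form \cite[Theorem 10.2.4 and Lemma 10.3.1]{Mat}. For a probability measure on a finite subset of $\R^D$ and $0<\varepsilon\leq1/2$, some set of at most $CD\varepsilon^{-1}\log(1/\varepsilon)$ of its points meets every closed half-space of measure at least $\varepsilon$.

\begin{proposition}\label{net}
There is an absolute constant $K_0\geq1$ with the following property. Let $\xi=(\xi^1,\ldots,\xi^p)$ consist of independent regular vectors of total dimension $D$. Then there is a set $\mathcal{N}$ of at most $De^{K_0p}$ values of $\xi$ such that
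\[
\max_{x\in\mathcal{N}}\ip{x}{t}\geq\frac12\sum_{i=1}^p\|t^i\|_2,\quad\forall t=(t^1,\ldots,t^p)\in\R^D.
\]
\end{proposition}
\begin{proof}
For $t\neq0$, the half-space $\{x:\ip{x}{t}\geq\frac12\sum_i\|t^i\|_2\}$ has probability at least $e^{-4p}$, by \eqref{PZ} and independence. Apply the $\varepsilon$-net theorem with $\varepsilon=e^{-4p}$.
\end{proof}

\subsection{Combination of the blocks}
The rows of the two factors will be supported on unions of blocks, chosen so that a row of one factor shares only one block with a row of the other. The following is the alternating Hanner recursion of \cite{Milo}, stated for set systems.

\begin{proposition}\label{hanner}
Let $p\leq q$ be powers of two. There are a family $\mathcal{A}$ of $p$-element subsets and a family $\mathcal{A}'$ of $q$-element subsets of $[pq]$ such that $|\mathcal{A}|\leq q4^p$, $|\mathcal{A}'|\leq4^q$, and
\begin{itemize}
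\item[(i)] $|A\cap A'|=1$ for all $A\in\mathcal{A}$ and $A'\in\mathcal{A}'$;
\item[(ii)] $\sum_ix_iy_i\leq\big(\max_{A\in\mathcal{A}}\sum_{i\in A}x_i\big)\big(\max_{A'\in\mathcal{A}'}\sum_{i\in A'}y_i\big)$ for all nonnegative $x,y\in\R^{pq}$.
\end{itemize}
\end{proposition}
\begin{proof}
Say that a pair of families has type $(p,q)$ if it consists of $p$-element and $q$-element subsets of a $pq$-element set and satisfies (i) and (ii). A single point gives type $(1,1)$.

Take $g$ disjoint copies of a pair of type $(p,q)$. Let the new first family contain all members of the first families of the copies. Let the new second family contain all unions formed by choosing one member of the second family from each copy. Property (i) persists. If $\mu_j$ and $\mu_j'$ are the two maxima in (ii) for copy $j$, the new maxima are $\max_j\mu_j$ and $\sum_j\mu_j'$. Their product is at least $\sum_j\mu_j\mu_j'$, so (ii) persists. The new pair has type $(p,gq)$ and sizes $g|\mathcal{A}|$ and $|\mathcal{A}'|^g$. Exchanging the roles of the families gives type $(gp,q)$ instead.

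Suppose a pair of type $(p,p)$ has both sizes at most $4^{p-1}$, as is the case for $p=1$. Applying the two operations in turn with $g=2$ gives type $(2p,2p)$, with sizes at most $4^{2p-1}$ and $2\cdot4^{2p-2}$. By induction, such a pair exists for every power of two $p$. Finally, apply the first operation with $g=q/p$.
\end{proof}

\begin{theorem}\label{lower}
There is an absolute constant $c_1>0$ such that, for all $1\leq k\leq\min\{m,n\}$, some $Z\in\R^{m\times n}$ of rank $k$ satisfies $\|Z\|_\infty\leq1$ and
\[
b(Z)\geq\delta(Z)\geq c_1\Phi(m,n,k).
\]
\end{theorem}
\begin{proof}
By transposition, we may assume $m\leq n$. Zero rows can be appended to the factors. By Proposition \ref{crit}, it thus suffices to find $X$ and $Y$, with at most $m$ and $n$ rows, such that $\|XY^\T\|_\infty\leq1$ and \eqref{norming} holds with $\gamma\geq c\,\Phi(m,n,k)$. Put $K:=K_0+3$.

\emph{Case 1: $\log(m/k)\geq K$.} Let $p\leq q$ be the largest powers of two not exceeding $\log(m/k)/K$ and $\log(n/k)/K$, respectively. While $pq>k$, halve the larger of them, halving $p$ in a tie. The resulting powers of two satisfy
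\begin{equation}\label{pq}
p\leq q,\qquad ke^{Kp}\leq m,\qquad ke^{Kq}\leq n,\qquad \min\Big\{\frac k2,\frac{\ell_m\ell_n}{16K^2}\Big\}\leq pq\leq k.
\end{equation}
Partition $[k]$ into $pq$ nonempty blocks of size at most $2k/(pq)$. On block $i$, take a pair $(\xi^i,\zeta^i)$ from Proposition \ref{pair}, independently for different blocks. Let $\mathcal{A}$ and $\mathcal{A}'$ be given by Proposition \ref{hanner}.

For each $A\in\mathcal{A}$, apply Proposition \ref{net} to $(\xi^i)_{i\in A}$, whose dimension is at most $2k/q$. Extend the selected vectors by zero to $\R^k$, and take all of them as the rows of a matrix $\tilde X$. Construct $Y$ in the same way from $(\zeta^i)_{i\in A'}$, $A'\in\mathcal{A}'$. The numbers of rows are at most
\[
q4^p\cdot\frac{2k}{q}e^{K_0p}\leq ke^{Kp}\leq m\qquad\text{and}\qquad 4^q\cdot ke^{K_0q}\leq ke^{Kq}\leq n.
\]
By Propositions \ref{hanner} (i) and \ref{pair}, we have $\|\tilde XY^\T\|_\infty\leq\mu:=5\sqrt{2k/(pq)}$. By Propositions \ref{net} and \ref{hanner} (ii),
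\[
\|\tilde Xt\|_\infty\|Yu\|_\infty\geq\frac14\Big(\max_{A\in\mathcal{A}}\sum_{i\in A}\|t^i\|_2\Big)\Big(\max_{A'\in\mathcal{A}'}\sum_{i\in A'}\|u^i\|_2\Big)\geq\frac14\sum_{i=1}^{pq}\|t^i\|_2\|u^i\|_2\geq\frac14\ip{t}{u}.
\]
Take $X:=\tilde X/\mu$. Then \eqref{norming} holds with $\gamma=1/(4\mu)$, which is at least $c\,\Phi(m,n,k)$ by \eqref{pq}.

\emph{Case 2: $\log(m/k)<K\leq\log(n/k)$.} Let $q:=\min\{k,\lfloor\log(n/k)/K\rfloor\}$, and partition $[k]$ into $q$ nonempty blocks of size at most $2k/q$. Proposition \ref{net}, applied to sign vectors, gives a sign matrix $Y$ with at most $ke^{K_0q}\leq n$ rows such that
\[
\|Yu\|_\infty\geq\frac12\sum_{i=1}^q\|u^i\|_2\geq\sqrt{q/(8k)}\,\|u\|_1.
\]
With $X=I_k$, we obtain $\gamma=\sqrt{q/(8k)}$. This suffices because $\ell_m\leq K+1$ and $q\geq\min\{k,\ell_n/(4K)\}$.

\emph{Case 3: $\log(n/k)<K$.} Let $X=I_k$ and $Y_{ij}=\big(\cos(2\pi ij/k)+\sin(2\pi ij/k)\big)/\sqrt2$ for $i,j\in[k]$. Then $\|Y\|_\infty\leq1$ and $Y^\T Y=(k/2)I_k$. Hence $\|Yu\|_\infty\geq\|u\|_2/\sqrt2\geq\|u\|_1/\sqrt{2k}$, and we may take $\gamma=1/\sqrt{2k}$. This suffices because $\ell_m,\ell_n\leq K+1$.
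\end{proof}

\section{Factorizations with small entries}\label{sec3}
In this section, we show that Theorem \ref{lower} cannot be improved. We split a bounded matrix into pieces whose ranks add up, rotate the factors of each piece, and finally equalize the columns.

\subsection{Simultaneous rotation of two factors}
For $L\geq1$, call a matrix $W$ \emph{$L$-bounded} if $\|W\|_{2,\infty}\leq1$ and $\|W\|_2^2\leq L$. For a single matrix, estimates of the kind in Propositions \ref{direction} and \ref{basis} are proved in \cite[Lemmas 3 and 1]{Gram}, by choosing random directions successively. We need one rotation that serves two matrices with different bounds, so we include a full proof along that scheme. Densities with small Fisher information or directional variation are used in discrepancy theory in \cite{SV,GFL}.

\begin{proposition}\label{direction}
For $\iota=1,2$, let $W^\iota$ be an $L_\iota$-bounded matrix with $j$ columns. There is a random unit vector $\theta\in\R^j$ such that $\|W^\iota\theta\|_\infty^2\leq C\log(eL_\iota)/j$ almost surely for both $\iota$, and
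\[
\Pb\big(\ip{v}{\theta}^2\geq c_0/j\big)\geq1/2\quad\text{for every unit vector }v,\qquad c_0:=2^{-13}.
\]
\end{proposition}
\begin{proof}
Put $T_\iota:=\sqrt{2\log(180L_\iota)}$. For each nonzero row $w$ of $W^\iota$, counted with multiplicity, let
\[
\psi_w(s):=\big(1-(|s|-T_\iota)_+^3\big)_+^3,\qquad\varphi_w:=-\log\psi_w,
\]
where $x_+:=\max\{x,0\}$. The function $\psi_w$ is even, log-concave and twice continuously differentiable. On the set where it is positive, with $y=(|s|-T_\iota)_+$, we have
\begin{equation}\label{psi}
0\leq\psi_w\varphi_w''=18y(1-y^3)^2+27y^4(1-y^3)\leq45.
\end{equation}
Let $g\in\R^j$ have the density $\rho=e^{-H}$ proportional to $e^{-\|g\|_2^2/2}\prod_w\psi_w(\ip{w}{g})$, the product being over the nonzero rows of both matrices. Then $\|W^\iota g\|_\infty\leq T_\iota+1$.

Fix a nonzero row $w$ of $W^\iota$. By Pr\'ekopa's theorem that marginals of log-concave functions are log-concave, $\ip{w}{g}/\|w\|_2$ has a density proportional to $e^{-u^2/2}\psi_w(\|w\|_2u)\chi(u)$, with $\chi$ even and log-concave. In particular, $\chi$ is non-increasing in $|u|$. For $|u|\leq T_\iota$, we have $\psi_w(\|w\|_2u)=1$ and $\varphi_w''(\|w\|_2u)=0$. It follows from \eqref{psi} that
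\[
\E\varphi_w''(\ip{w}{g})\leq45\,\frac{\int_{|u|>T_\iota}e^{-u^2/2}\,du}{\int_{|u|\leq T_\iota}e^{-u^2/2}\,du}\leq90e^{-T_\iota^2/2}=\frac1{2L_\iota}.
\]
The first two derivatives of $\rho$ decay rapidly and vanish where $\rho=0$. For a unit vector $v$, the identity $\int\partial_v^2\rho=0$ therefore gives
\[
\E(\partial_vH)^2=\E\,\partial_v^2H=1+\sum_w\ip{w}{v}^2\,\E\varphi_w''(\ip{w}{g})\leq2.
\]
The density of $\ip{v}{g}$ is at most $\frac12\int|\partial_v\rho|=\frac12\E|\partial_vH|\leq1$. With $\varepsilon:=1/32$, we get $\Pb(|\ip{v}{g}|\leq\varepsilon)\leq1/16$.

By Markov's inequality, the probability that at least half of the coordinates of $g$ lie in $[-\varepsilon,\varepsilon]$ is at most $1/8$. Since $s\varphi_w'(s)\geq0$, integration by parts gives $\E\|g\|_2^2\leq\E\ip{g}{\nabla H}=j$. Hence the event $\{\varepsilon^2j/2\leq\|g\|_2^2\leq8j\}$ has probability at least $3/4$. Let $\theta$ be $g/\|g\|_2$ conditioned on this event. Then $\|W^\iota\theta\|_\infty^2\leq2(T_\iota+1)^2/(\varepsilon^2j)$, and $\ip{v}{\theta}^2\geq\varepsilon^2/(8j)=c_0/j$ with probability at least $11/12$.
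\end{proof}

\begin{proposition}\label{basis}
For $\iota=1,2$, let $W^\iota$ be an $L_\iota$-bounded matrix with $q$ columns. There is an orthogonal matrix $Q\in\R^{q\times q}$ such that
\[
\sum_{j=1}^q\|W^\iota Q_j\|_\infty^2\leq C\log(eL_\iota),\quad\iota=1,2.
\]
\end{proposition}
\begin{proof}
We choose $Q_q,Q_{q-1},\ldots,Q_1$ in this order. Let $P_j$ be the orthogonal projector onto the complement of $Q_{j+1},\ldots,Q_q$, and put $\alpha_j^\iota:=\|W^\iota P_j\|_{2,\infty}^2\leq1$. Draw $Q_j$ by applying Proposition \ref{direction} in $\range(P_j)$ to the $(L_\iota/\alpha^\iota_j)$-bounded matrices $W^\iota P_j/\sqrt{\alpha_j^\iota}$. If $\alpha_j^\iota=0$, use the zero matrix with bound $1$. The probability estimate will only be used for the finitely many directions of the projected rows. We may therefore take each conditional law to be finitely supported, and no question of measurability arises.

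Fix $\iota$ and omit it from the notation. By Markov's inequality and a union bound over $\iota$, it suffices to show that $\E\sum_j\|WQ_j\|_\infty^2\leq C\log(eL)$. Since $\alpha\log(eL/\alpha)\leq2\sqrt\alpha\log(eL)$ for $\alpha\in(0,1]$, we have
\begin{equation}\label{step}
\|WQ_j\|_\infty^2\leq\min\big\{\alpha_j,\ C\log(eL)\sqrt{\alpha_j}/j\big\}.
\end{equation}
Let $h:=\lceil\log(eLq)\rceil$. If $q\leq h$, then $q\leq2+\log L+q/2$, so the sum is at most $q\leq4\log(eL)$.

Suppose that $q>h$. Each row $w$ satisfies $\|P_{j-1}w\|_2^2=\|P_jw\|_2^2-\ip{P_jw}{Q_j}^2$. For $j\geq h$, Proposition \ref{direction} yields
\[
\E\big[\|P_{j-1}w\|_2^{2h}\,\big|\,Q_{j+1},\ldots,Q_q\big]\leq\frac{1+e^{-c_0h/j}}2\|P_jw\|_2^{2h}\leq e^{-\kappa h/j}\|P_jw\|_2^{2h},\qquad\kappa:=c_0/4.
\]
Moreover, $\sum_w\|w\|_2^{2h}\leq\|W\|_F^2\leq Lq\leq e^h$ and $\sum_{i=j+1}^q1/i\geq\log(q/(2j))$. Iterating and summing over the rows, we obtain
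\[
\E\alpha_j\leq\big(\E\alpha_j^h\big)^{1/h}\leq e(2j/q)^\kappa,\quad h\leq j\leq q.
\]
By \eqref{step}, the indices $j>h$ contribute at most $C\log(eL)\sum_{j\leq q}(j/q)^{\kappa/2}/j\leq C\log(eL)$ in expectation. Since $\alpha_j\leq\alpha_h$ for $j\leq h$, the other indices contribute at most $h\E\alpha_h\leq Ch(h/q)^\kappa$. If $q\leq eL$, this is at most $C\log(eL)$ because $h\leq3\log(eL)$. If $q>eL$, it is at most $C$ because $h\leq3\log q$.
\end{proof}

To pass from a bound on the sum to a bound on each column, we use Olevskii's mixing by Haar matrices \cite[Chapter IV]{Ol}. See \cite{GFR} for a recent application of the same device.

\begin{proposition}\label{mix}
If $W$ has $k$ columns and $\sum_l\|W_l\|_\infty^2\leq k\sigma^2$ with $\sigma>0$, then $\|WQ\|_\infty\leq7\sigma$ for some orthogonal $Q$.
\end{proposition}
\begin{proof}
We may assume $\sigma=1$. Call a column heavy if $\|W_l\|_\infty>2$, and light otherwise. For each heavy column, choose an integer $h_l\geq1$ with $\|W_l\|_\infty^2/4\leq2^{h_l}<\|W_l\|_\infty^2/2$. Since $\sum2^{h_l}\leq k/2$, we can assign $2^{h_l}-1$ light columns to it, with no light column assigned twice.

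Start from the heavy column and perform $h_l$ rounds. In each round, pair every current vector $u$ with an unused assigned column $v$, and replace them by $(u\pm v)/\sqrt2$. These operations are orthogonal, and a round changes an entrywise bound $B$ into $(B+2)/\sqrt2$. The final bound is at most $2^{-h_l/2}\|W_l\|_\infty+2\sum_{i\geq1}2^{-i/2}\leq2+2(1+\sqrt2)<7$.
\end{proof}

\subsection{General bounded matrices}
The factors given by John's theorem have short rows, but their spectral norms may be too large for our purpose. A weighted singular value decomposition controls both quantities on each dyadic range of singular values.

\begin{theorem}\label{upper}
There is an absolute constant $C_1\geq1$ such that every $Z\in\R^{m\times n}$ of rank $k\geq1$ satisfies
\[
\delta(Z)\leq b(Z)\leq\min\{1,C_1\Phi(m,n,k)\}\,\|Z\|_\infty.
\]
\end{theorem}
\begin{proof}
Let $\|Z\|_\infty=1$, and take any factorization $Z=XY^\T$ with $k$ columns. The bound $b(Z)\leq1$ is Auerbach's argument. Let $N$ be a $k\times k$ submatrix of $X$ with largest absolute determinant. Cramer's rule gives $\|XN^{-1}\|_\infty\leq1$, while $NY^\T$ consists of rows of $Z$.

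Next, let $x_i$ be the rows of $X$. As in \cite{KW}, choose a probability vector $\pi$ that maximizes $\det G$, where $G:=\sum_i\pi_ix_ix_i^\T$. Differentiating towards the $i$-th vertex of the simplex gives $x_i^\T G^{-1}x_i\leq k$. By the Cauchy--Schwarz inequality, $\|u\|_\infty^2\leq k\sum_i\pi_iu_i^2$ for $u\in\range(Z)$. After replacing $\pi$ by its average with the uniform distribution, we have
\begin{equation}\label{weights}
\pi_i\geq\frac1{2m},\ \forall i\in[m],\qquad\|u\|_\infty^2\leq2k\sum_i\pi_iu_i^2,\ \forall u\in\range(Z).
\end{equation}
Choose $\pi'$ in the same way for $Z^\T$, and let $\Pi$ and $\Pi'$ be the corresponding diagonal matrices. The compact SVD of $\Pi^{1/2}Z\Pi'^{1/2}$ gives
\[
Z=U\Sigma V^\T,\qquad U^\T\Pi U=V^\T\Pi'V=I_k,\qquad\Sigma=\operatorname{diag}(\sigma_1,\ldots,\sigma_k).
\]
Row $i$ of $U\Sigma$ has squared norm $\sum_j\pi'_jZ_{ij}^2\leq1$. Together with \eqref{weights}, this shows that
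\begin{equation}\label{three}
\|U\|_2^2\leq2m,\qquad\|U\|_{2,\infty}^2\leq2k,\qquad\|U\Sigma\|_{2,\infty}\leq1.
\end{equation}
The same holds for $V$, with $n$ in place of $m$.

Define $\mathbb{I}_0:=\{l:\sqrt k\sigma_l\leq1\}$ and $\mathbb{I}_s:=\{l:2^{s-1}<\sqrt k\sigma_l\leq2^s\}$ for $s\geq1$. For nonempty $\mathbb{I}_s$, put $X^s:=(U\Sigma^{1/2})_{\mathbb{I}_s}$, $Y^s:=(V\Sigma^{1/2})_{\mathbb{I}_s}$ and $\mu_s:=2^{1-s}\sqrt k$. The second inequality in \eqref{three} for $s=0$, and the third for $s\geq1$, give $\|X^s\|_{2,\infty}^2\leq\mu_s$. The first gives
\[
\|X^s\|_2^2\leq2^{s+1}m/\sqrt k=\mu_s\cdot4^sm/k.
\]
Thus $X^s/\sqrt{\mu_s}$ is $(4^sm/k)$-bounded. Similarly, $Y^s/\sqrt{\mu_s}$ is $(4^sn/k)$-bounded.

Rotate each pair $(X^s,Y^s)$ by the orthogonal matrix of Proposition \ref{basis}, and concatenate the results. Since the sets $\mathbb{I}_s$ partition $[k]$, we get $Z=\hat X\hat Y^\T$ with exactly $k$ columns, where
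\[
\sum_{l=1}^k\|\hat X_l\|_\infty^2\leq C\sum_{s\geq0}2^{1-s}\sqrt k\,(\ell_m+2s)\leq C\sqrt k\,\ell_m,\qquad\sum_{l=1}^k\|\hat Y_l\|_\infty^2\leq C\sqrt k\,\ell_n.
\]
Multiply $\hat X$ by $(\ell_n/\ell_m)^{1/4}$ and divide $\hat Y$ by the same number. Both sums are then at most $C\sqrt{k\ell_m\ell_n}$. Apply Proposition \ref{mix} to the $(m+n)\times k$ matrix obtained by stacking the two factors. It gives an orthogonal $Q$ with $\|\hat XQ\|_\infty\|\hat YQ\|_\infty\leq C\sqrt{\ell_m\ell_n/k}$, and $(\hat XQ)(\hat YQ)^\T=Z$.
\end{proof}

\section{Threshold for the equivalence of problems (\ref{L}), (\ref{LB}) and (\ref{FB})}\label{sec4}
In this section, we return to the RPCA models. The constants $c_1$ and $C_1$ are those of Theorems \ref{lower} and \ref{upper}.

\begin{theorem}\label{model}
Let $1\leq k\leq\min\{m,n,d\}$ and $\tau>0$.
\begin{itemize}
\item[(i)] Suppose that $(\mathcal{B}^Z\times\mathcal{B}^S)\cap\mathcal{G}_{\rm(L)}\neq\emptyset$. Then \eqref{equiv} holds if $\tau^2\geq a$. If, in addition, $\rank(Z)\geq k$ for all $(Z,S)\in\mathcal{G}_{\rm(LB)}$, then \eqref{equiv} also holds if $\tau^2\geq C_1a\,\Phi(m,n,k)$.
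\item[(ii)] Put $\Delta:=c_1a\,\Phi(m,n,k)$. There is a matrix $M\in\mathcal{B}^Z$ of rank $k$ with the following property. Let $f(Z,S)=\frac12\|Z+S-M\|_F^2$ and $0<2\lambda(d+1)\leq\min\{\beta,\Delta^2/8\}$. Then $\mathcal{G}_{\rm(L)}=\mathcal{G}_{\rm(LB)}=\{(M,0)\}$, and
\begin{equation}\label{gap}
V_{\rm(FB)}-V_{\rm(L)}\geq2\lambda\min\Big\{\Big\lfloor\frac{\Delta}{2\tau^2}\Big\rfloor,\ d+1-k\Big\}.
\end{equation}
In particular, \eqref{equiv} fails whenever $\tau^2\leq\frac12c_1a\,\Phi(m,n,k)$.
\item[(iii)] If $\tau^2<a$, then \eqref{equiv} fails for some fully observed squared loss and some $\lambda,\beta>0$ for which $(\mathcal{B}^Z\times\mathcal{B}^S)\cap\mathcal{G}_{\rm(L)}\neq\emptyset$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) We always have $F(X,Y,S)\geq F_0(XY^\T,S)$, so $V_{\rm(FB)}\geq V_{\rm(L)}=V_{\rm(LB)}$. Let $(Z,S)\in\mathcal{G}_{\rm(LB)}$. If $Z=0$, take zero factors. Otherwise, since $\Phi(m,n,\cdot)$ is non-increasing, the proof of Theorem \ref{upper} gives factors with $\rank(Z)$ columns and $\|X\|_\infty\|Y\|_\infty\leq\tau^2$, under either hypothesis. Rescale them so that $\|X\|_\infty=\|Y\|_\infty$, and append zero columns. In both cases we have a feasible point of \eqref{FB} with product $Z$ and value $V_{\rm(L)}$. This proves the equalities and the first inclusion. The second inclusion follows from $F(X,Y,S)\geq F_0(XY^\T,S)$.

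(ii) Let $M$ be $a$ times the matrix of Theorem \ref{lower}, so that $\delta(M)\geq\Delta$. Consider a feasible point of \eqref{L} or \eqref{FB} with objective value less than $2\lambda(d+1)$, and let $Z$ be its low-rank part. By the choice of $\lambda$ and $\beta$,
\begin{equation}\label{close}
S=0,\qquad\|Z-M\|_\infty<\Delta/2,\qquad\text{and hence}\quad\rank(Z)\geq k.
\end{equation}
Since $F_0(M,0)=2\lambda k$, it follows that $(M,0)$ is the unique global minimizer of \eqref{L} and of \eqref{LB}.

Now let $(X,Y,S)$ be feasible for \eqref{FB}. If $F(X,Y,S)\geq2\lambda(d+1)$, its value exceeds $V_{\rm(L)}$ by at least $2\lambda(d+1-k)$. Otherwise \eqref{close} holds for $Z=XY^\T$. Let $k'\geq k$ be the number of indices $l$ for which $X_l$ and $Y_l$ are both nonzero. Deleting $k'-k+1$ of the corresponding terms $X_lY_l^\T$ leaves a matrix of rank less than $k$. Therefore
\[
\Delta\leq\delta(M)<\Delta/2+(k'-k+1)\tau^2.
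\]
This gives $k'-k\geq\lfloor\Delta/(2\tau^2)\rfloor$. Since $F(X,Y,S)\geq2\lambda k'$, we obtain \eqref{gap}.

(iii) Let every entry of $M$ equal $a$, take the squared loss as in (ii), and let $0<4\lambda\leq\min\{\beta,(a-\tau^2)^2/2\}$. Then $(M,0)$ minimizes \eqref{L}, with value $2\lambda$. A feasible point of \eqref{FB} has value at least $4\lambda$ if $S\neq0$ or if two of the terms $X_lY_l^\T$ are nonzero. At every other feasible point, $\|XY^\T\|_\infty\leq\tau^2$ and the loss is at least $4\lambda$.
\end{proof}

\begin{remark}\rm
Let $d=k$ and $\tau^2\leq\Delta/2$ in Theorem \ref{model} (ii). Deleting one column shows that every feasible product satisfies $\|XY^\T-M\|_\infty\geq\Delta/2$. This is a property of the feasible set alone. It persists for all $\lambda$ and $\beta$, for the continuous relaxations in \cite[Section 3]{LBT26} posed on this box, and for every algorithm whose iterates stay in the box.
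\end{remark}

\begin{remark}\rm
The logarithms in \eqref{Phi} are caused by the penalty on columns. With $3k$ columns they disappear, by the familiar derivation of Grothendieck's inequality from a Kashin splitting; see \cite{Sz,Pis}. Indeed, there is an orthogonal decomposition $\R^{3k}=E_0\oplus E_1\oplus E_2$ into $k$-dimensional subspaces with $\|z\|_2\leq Ck^{-1/2}\|z\|_1$ on $E_1^\perp$ and on $E_2^\perp$. For $Z$ of rank $k$ with $\|Z\|_\infty\leq1$, write $Z_{ij}=\ip{x_i}{y_j}$ with $x_i,y_j\in E_0$ of norm at most $k^{1/4}$. By duality, $x_i+E_1$ and $y_j+E_2$ contain vectors with entries bounded by $Ck^{-1/4}$. These vectors have the same inner products, so $\tau^2=Ck^{-1/2}$ suffices to represent $Z$ for all $m$ and $n$.
\end{remark}

Finally, we state a geometric form of the construction. The Banach--Mazur distance between origin-symmetric convex bodies $\mathcal{K},\mathcal{P}\subseteq\R^k$ is the least $\varrho\geq1$ such that $T\mathcal{K}\subseteq\mathcal{P}\subseteq\varrho T\mathcal{K}$ for some invertible linear map $T$.

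\begin{corollary}\label{BM}
Let $1\leq k\leq\min\{m,n\}$. The infimum of the Banach--Mazur distance between a $k$-dimensional origin-symmetric polytope with at most $2m$ vertices and one with at most $2n$ facets is $1/\Phi(m,n,k)$, up to absolute constants.
\end{corollary}
\begin{proof}
Such polytopes have the form $\mathcal{K}=\{X^\T v:\|v\|_1\leq1\}$ and $\mathcal{P}=\{u:\|Yu\|_\infty\leq1\}$, with $X\in\R^{m\times k}$ and $Y\in\R^{n\times k}$ of rank $k$. The inclusion $\mathcal{K}\subseteq\mathcal{P}$ means $\|XY^\T\|_\infty\leq1$. Comparing support functions shows that $\gamma\mathcal{P}\subseteq\mathcal{K}$ means \eqref{norming}. When both hold, Proposition \ref{crit} and Theorem \ref{upper} give $\gamma\leq C_1\Phi(m,n,k)$. The factors in the proof of Theorem \ref{lower} attain $\gamma\geq c\,\Phi(m,n,k)$.
\end{proof}

The lower estimate on the distance can also be derived from John's theorem and the volume bounds of Carl--Pajor \cite{CP} and Gluskin \cite{Gl}. What is added here is that this estimate is attained for all $m$, $n$ and $k$. The examples of \cite{Milo} correspond to distance one.

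\section{Conclusions}\label{sec5}
We determined how small the box in the factorized RPCA model can be, assuming that the unconstrained model has a global minimizer whose low-rank part is bounded entrywise by $a$. The sufficient condition $\tau^2\geq a\sqrt{mn}$ can always be replaced by $\tau^2\geq a$, and no smaller value works in general. When the bounded minimizers have rank at least $k$, the threshold has the order $a\,\Phi(m,n,k)$. The same expression gives the order of the largest entrywise distance from a rank-$k$ matrix bounded by $a$ to the matrices of smaller rank. These are worst-case statements about global minimizers. The absolute constants were not optimized, and we did not analyze the effect of a smaller box on the stationary points reached by local algorithms.

\begin{thebibliography}{99}\small
\bibitem{Bud} S. Budzinskiy. On the distance to low-rank matrices in the maximum norm. arXiv:2312.12905.
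\bibitem{CP} B. Carl and A. Pajor. Gelfand numbers of operators with values in a Hilbert space. \emph{Invent. Math.}, 94:479--504, 1988.
\bibitem{FLM} T. Figiel, J. Lindenstrauss, and V. D. Milman. The dimension of almost spherical sections of convex bodies. \emph{Acta Math.}, 139:53--94, 1977.
\bibitem{Gl} E. D. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. \emph{Math. USSR-Sb.}, 64:85--96, 1989.
\bibitem{GFR} F. Gon\c{c}alves, J. P. Ferreira, and M. Radziwi\l\l. Uniformly bounded orthonormal bases of homogeneous polynomials on the complex sphere. arXiv:2610.14160.
\bibitem{GFL} S. Guo, E. X. Fang, and J. Lu. Vector balancing via directional total variation. arXiv:2609.11189.
\bibitem{Kato} T. Kato. \emph{Perturbation Theory for Linear Operators}. Springer, 2nd edition, 1976.
\bibitem{KW} J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. \emph{Canad. J. Math.}, 12:363--366, 1960.
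\bibitem{KR} A. Klappenecker and M. R\"otteler. Mutually unbiased bases are complex projective 2-designs. In \emph{Proc. IEEE International Symposium on Information Theory}, 2005.
\bibitem{LBT23} W. Li, W. Bian, and K.-C. Toh. On solving a rank regularized minimization problem via equivalent factorized column-sparse regularized models. arXiv:2308.16690.
\bibitem{LBT26} W. Li, W. Bian, and K.-C. Toh. Robust principal component analysis with rank and cardinality regularization under matrix factorization. arXiv:2603.03107.
\bibitem{LMSS} N. Linial, S. Mendelson, G. Schechtman, and A. Shraibman. Complexity measures of sign matrices. \emph{Combinatorica}, 27:439--463, 2007.
\bibitem{LPRT} A. E. Litvak, A. Pajor, M. Rudelson, and N. Tomczak-Jaegermann. Smallest singular value of random matrices and geometry of random polytopes. \emph{Adv. Math.}, 195:491--523, 2005.
\bibitem{Mat} J. Matou\v{s}ek. \emph{Lectures on Discrete Geometry}. Springer, 2002.
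\bibitem{Milo} T. Milo. On tightness of the Figiel--Lindenstrauss--Milman inequality. arXiv:2504.13571.
\bibitem{Ol} A. M. Olevskii. \emph{Fourier Series with Respect to General Orthogonal Systems}. Springer, 1975.
\bibitem{Gram} On the realization of the Gram matrices by systems of uniformly bounded functions. Preprint, arXiv:2612.49548.
\bibitem{Pis} G. Pisier. Grothendieck's theorem, past and present. \emph{Bull. Amer. Math. Soc.}, 49:237--323, 2012.
\bibitem{SV} G. Smirnov and R. Vershynin. Discrepancy and Fisher information. arXiv:2605.13107.
\bibitem{Sz} S. J. Szarek. On Kashin's almost Euclidean orthogonal decomposition of $\ell_n^1$. \emph{Bull. Acad. Polon. Sci.}, 26:691--694, 1978.
\bibitem{WF} W. K. Wootters and B. D. Fields. Optimal state-determination by mutually unbiased measurements. \emph{Ann. Physics}, 191:363--381, 1989.
\end{thebibliography}
\end{document}
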